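# The Resolution Limit of Probabilistic Sensitivity Analysis with Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Given-data estimates of optimal transport sensitivity measures sit on a noise floor of order at least $m^{-2/d}$, where $m$ is the cell size and $d$ the output dimension. We determine how far below this floor an input can still be detected and ranked. We consider the quadratic cost, an output with a positive Lipschitz density on a convex body, and scalar inputs with bounded conditional-to-marginal density ratio. The estimator matches every cell to one pilot sample of size $m$. We prove that the floor is a single random variable shared by all inputs. With $N$ runs, the resolution limit is
$$\sigma=\Big(\frac1{Nm}\sum_{j=1}^m j^{-4/d}\Big)^{1/2}.$$
More precisely, let the dependence have a fixed shape and an arbitrary amplitude, and let the number and size of the cells grow. If the sensitivity measure is much larger than $\sigma$, subtracting the score of a dummy input recovers it with vanishing relative error. If it is much smaller than $\sigma$, the dummy outranks the input with probability bounded away from zero. The two bounds match in every dimension, with no logarithmic loss. For $d\ge5$, the limit lies a factor of order $\sqrt N$ below the floor.

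## 1 Introduction

Borgonovo, Figalli, Plischke and Savarè (BFPS, henceforth) measure the importance of a simulator input by the expected cost of transporting the output distribution to its conditional version. They estimate this quantity from a single sample, partitioned into cells along the input, and study its consistency. Their experiments show something that consistency does not explain: the ranking of the inputs is correct at sample sizes where the values have not yet converged.

The available theory points the other way. For $d\geq5$, the squared Wasserstein distance cannot be estimated uniformly faster than $N^{-2/d}$, up to logarithms [Manole and Niles-Weed, 2024]. This suggests that an input of importance $\xi$ stays invisible until about $\xi^{-d/2}$ runs are available. In practice, analysts display the score of an irrelevant dummy input beside the real ones [Chiani et al., 2025]. They need to know how weak an input can be and still be told apart from the dummy, or from another input. In statistical terms, the question concerns the local power of a Wasserstein independence test.

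We answer it in every dimension, for the quadratic cost and under the density assumptions of Sections 2.1 and 3.1. Our estimator differs from that of BFPS in one respect: each cell is compared with a separate pilot sample of the same size, rather than with the whole sample. For dependence of a fixed shape, the threshold is the quantity $\sigma$ of the abstract. It is $o(N^{-1/2})$ whenever the cell size grows, whatever the dimension. Thus the exponent $d/2$ does not govern the ranking of such inputs, although the constants do depend on $d$.

The proof rests on two new estimates for semi-discrete transport. The first is a Weyl-type lower bound on the eigenvalues of its Hessian, uniform over all discrete targets. It gives the exact order of the noise. The second shows that discretizing the reference distribution distorts a weak signal only in proportion to its strength. An identity of Xu [2026] transfers both estimates to the assignment problems that the estimator solves.

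Section 2 collects background and earlier work. Section 3 states the statistical results, and Section 4 the transport estimates behind them. Section 5 concludes. The proofs are in Appendix A.

## 2 Related Literature and Theoretical Foundations

### 2.1 Optimal Transport and Wasserstein Distances

Throughout, $\Omega\subset\mathbb R^d$ is a compact convex set with nonempty interior and diameter $L$. The output law $\nu$ is carried by $\Omega$, where its density $f$ is Lipschitz and strictly positive. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $\|u\|_*=\min_{a\in\mathbb R}\|u-a\|$. The letters $c,C$ denote positive constants that depend only on $\nu$ and on the bound $\Lambda$ of Definition 2.

Let $\rho=\sum_iq_i\delta_{z_i}$ have finitely many distinct atoms in $\Omega$, with all $q_i>0$. For a price vector $p$, also viewed as a function on the atoms, put
$$\varphi_p(y)=\max_i\{\langle z_i,y\rangle-p_i\},\qquad y\in\mathbb R^d.$$
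For a probability measure $\mu$ on $\Omega$, Kantorovich duality reads
$$W_2^2(\rho,\mu)=\int|y|^2d\mu+\int|z|^2d\rho-2\min_p\Big\{\int\varphi_p\,d\mu+\int p\,d\rho\Big\}.\tag{1}$$
For $\mu=\nu$, the minimizer $p^\circ$ is unique up to a constant. We set $\varphi=\varphi_{p^\circ}$ and let $T(y)$ be an atom attaining the maximum in $\varphi(y)$. The map $T$ is optimal from $\nu$ to $\rho$, and the Laguerre cell $C_i\subset\Omega$ on which $z_i$ is a maximizer has mass $q_i$. We denote by $\phi_\rho$ the potential $|y|^2-2\varphi$, shifted to have $\nu$-mean zero.

Kitagawa et al. [2019] prove that $\Psi(p)=\int\varphi_p\,d\nu$ is $C^2$ wherever all Laguerre cells have positive mass. At $p^\circ$ its gradient is $-q$, and its Hessian $H$ satisfies
$$a^THa=\sum_{i<k}\frac{(a_i-a_k)^2}{|z_i-z_k|}\int_{C_i\cap C_k}f\,d\mathcal H^{d-1}.\tag{2}$$

Below, $\mathbb E_q$ denotes expectation over $q$ uniform on the simplex of probability vectors of length $m\ge2$.

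**Theorem 1** (Xu [2026]). *Let $c_1,\dots,c_m$ be bounded measurable functions and let $Y_1,\dots,Y_m$ be independent with law $\mu$. Let $K(q,\mu)$ be the least cost of sending $\mu$ to $m$ targets with masses $q$, when moving $y$ to target $i$ costs $c_i(y)$. Then*
$$\mathbb E\Big[\min_{\pi\in\mathrm{Sym}(m)}\frac1m\sum_kc_{\pi(k)}(Y_k)\Big]=\mathbb E_q[K(q,\mu)].$$

For completeness, the appendix gives a short proof by mixed volumes.

Let $b_m$ be the expected squared Wasserstein distance between two independent samples of size $m$ from $\nu$. We have
$$c\,m^{-2/d}\le b_m\le C(m^{-2/d}+m^{-1/2}\log m).\tag{3}$$
The lower bound follows from Theorem 1 and a volume estimate. The upper bound follows from Fournier and Guillin [2015].

### 2.2 Probabilistic Sensitivity Analysis

Let $\nu_x$ be the law of the output $Y$ given that an input $X$ equals $x$. We study the quadratic measure of BFPS (their Remark 6),
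$$\xi=\mathbb E[W_2^2(\nu,\nu_X)].$$
Wiesel [2022] introduces a related coefficient, with an independence test calibrated by the estimation error. Ansari and Wiesel [2026] give convergence rates for plug-in estimators of such coefficients. Kato and Wang [2026] obtain minimax rates for small Wasserstein distances, and Hallin et al. [2021] prove consistency of Wasserstein goodness-of-fit tests.

The closest earlier work is that of Papp and Sherlock [2022]. They center the plug-in estimator by subtracting a self-matching cost, and show that its mean vanishes with the true distance. For $d\geq5$, their general error bound has the order of the floor.

Exact detection thresholds are known for Chatterjee's coefficient, which detects population values above $N^{-1/2}$ [Auddy et al., 2024]. Lin and Han [2023] improve its power by using many neighbors. We know of no earlier sharp threshold for the empirical quadratic transport cost in general dimension.

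## 3 The Resolution of Given-Data Estimators

### 3.1 The Estimator

We consider real inputs with continuous distribution functions. Only their ranks matter, so we take them uniform on $(0,1)$. Different inputs may be dependent.

**Definition 2.** *Fix $\Lambda\geq1$. An input is admissible if $\nu_x=(1+s_x)\nu$ with $1+s_x\le\Lambda$ for all $x$. Its mean square contingency is $\chi^2=\mathbb E\|s_X\|^2$.*

Let $(X_k,Y_k)$, $k\le N=Mm$, be independent runs, with $m\ge2$. The outputs $Z_1,\dots,Z_m$ of $m$ further independent runs form the pilot sample. Put
$$A(y_1,\dots,y_m)=\min_{\pi\in\mathrm{Sym}(m)}\frac1m\sum_k|y_k-Z_{\pi(k)}|^2.$$
Sort the $N$ runs by $X$ and cut the list into $M$ consecutive cells of size $m$. The estimator is
$$\hat\xi=\frac1M\sum_{j=1}^MA(\text{outputs in cell }j).$$
The dummy score $\hat\xi^0$ uses the same outputs and the same pilot, but sorts the runs by independent uniform variables.

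Let $t_0=0$ and let $t_j=X_{(jm)}$ be the right endpoint of cell $j$. Let $\mu_j=(1+\bar s_j)\nu$ be the average of $\nu_x$ over $(t_{j-1},t_j)$. We set
$$\tilde\xi=\frac1M\sum_jW_2^2(\nu,\mu_j),\qquad \tau_m^2=\frac1m\sum_{j=1}^mj^{-4/d},\qquad\sigma=\frac{\tau_m}{\sqrt N}.$$
Here $\tilde\xi$ is the sensitivity measure at the resolution of the partition.

### 3.2 A Floor Common to All Inputs

**Theorem 3.** *There is a random variable $F$, depending only on the pilot and on the unordered outputs, with $\mathbb E[F]=b_m$. There is also a sequence $\omega_m\to0$, depending only on $\nu$ and $\Lambda$, such that for every admissible input*
$$\hat\xi=F+\tilde\xi+B+G,$$
*where*
$$\mathbb E|B|\le\omega_m\chi^2,\qquad\mathbb E[G]=0,\qquad\mathbb E[G^2]\le C\Big(\sigma^2+\frac{\chi^2}N\Big).$$

The floor $F$ cancels exactly whenever two inputs are compared. The remaining bias $B$ is small relative to the strength of the dependence, however weak that dependence is. No smoothness of $s$ is required. The minimax bounds are not contradicted, because rapidly oscillating dependence has $\chi^2$ much larger than $\xi$.

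### 3.3 The Detection Threshold

The noise level in Theorem 3 cannot be improved.

**Theorem 4.** *There are $m_0$, $M_0$ and $c>0$, depending only on $\nu$ and $\Lambda$, with the following property. If $m\ge m_0$, $M\ge M_0$, and an admissible input has $\chi^2\le c\sigma$, then*
$$\mathbb P[\hat\xi^0-\hat\xi\ge c\sigma]\ge c.$$

Call $s^\circ:(0,1)\times\Omega\to[-1,1]$ a *shape* if it is measurable, is not almost everywhere zero, and has mean zero in each argument under Lebesgue measure and $\nu$, respectively.

**Corollary 5.** *Let $s=\theta s^\circ$, where the shape is fixed and $\theta\in(0,1]$ may depend on $N$. Then $\xi\asymp\theta^2$. As $m,M\to\infty$, the following hold.*

1. *If $\xi/\sigma\to\infty$, then*
$$\mathbb E\Big|\frac{\hat\xi-\hat\xi^0}{\xi}-1\Big|\to0.$$
*Suppose in addition that a second input, with its own fixed shape and its own amplitude, has $\xi'\le(1-\varepsilon)\xi$ for a fixed $\varepsilon>0$. Then $\mathbb P[\hat\xi>\hat\xi']\to1$.*
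2. *If $\xi/\sigma\to0$, then $\liminf\mathbb P[\hat\xi^0>\hat\xi]>0$.*

Table 1: Order of the threshold $\sigma$.

| Output dimension | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $\sigma$ | $\sqrt M/N$ | $\sqrt{M\log m}/N$ | $m^{-2/d}/\sqrt N$ |

Consider the test that rejects independence when $\hat\xi$ exceeds each of $n$ dummy scores, with $n$ fixed. By exchangeability its level is at most $1/(n+1)$. Its power tends to one in case 1 and stays away from one in case 2.

For $d\le3$, slowly growing $M$ brings the threshold arbitrarily close to the parametric order $1/N$. For $d\ge5$, no partition brings $\sigma$ below the order $N^{-1/2-2/d}$.

**Example 6.** Let $\nu$ be uniform on $[0,1]^{10}$ and let $s_x(y)=\theta\cos(\pi x)\cos(\pi y_1)$. Only the first coordinate is transported, and the univariate formula gives $\xi=\theta^2/(4\pi^2)$. With $m=M=\sqrt N$, the floor has order $N^{-1/10}$, while the threshold has order $N^{-3/5}$. An input with $\xi\asymp N^{-1/2}$ is therefore recovered with vanishing relative error.

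## 4 Estimates for Semi-Discrete Transport

For a price vector $p$, define
$$u_p=\varphi_p-\varphi,\qquad r_p=u_p+(p-p^\circ)\circ T,\qquad\delta(p)=\int r_p\,d\nu.$$
Then $r_p(y)=\varphi_p(y)+p(Ty)-\langle Ty,y\rangle\ge0$, and $\delta(p)$ is the excess value of $p$ in the minimization (1) for $\nu$.

The next lemma localizes the Brascamp–Lieb and Prékopa arguments of Delalande and Mérigot [2023] and Letrouit and Mérigot [2024].

**Lemma 7.** *Let $Q\subset\Omega$ be convex with positive volume and let $\ell$ be affine. If the oscillations of $\varphi-\ell$ and $u_p$ on $Q$ are at most $\eta$, then*
$$\min_{a\in\mathbb R}\int_Q(u_p-a)^2dy\le45\,\eta\int_Qr_p\,dy.$$
*The hypothesis holds for a suitable $\ell$ with $\eta=L\operatorname{diam}Q$. In particular, $\|u_p\|_*^2\le C\delta(p)$.*

Applying the lemma on a partition adapted to $\varphi$ gives the first main estimate. We write $\rho_q=\sum_iq_i\delta_{z_i}$ and $\phi_q=\phi_{\rho_q}$.

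**Proposition 8.** *Let $z_1,\dots,z_m\in\Omega$ be arbitrary distinct points.*

1. *For every $q$ with positive entries, the eigenvalues $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{m-1}$ of $Ha=\lambda\operatorname{diag}(q)a$ satisfy $\lambda_j\ge c\,j^{2/d}$.*
2. *With $\bar\phi=\mathbb E_q[\phi_q]$, we have $\mathbb E_q\|\phi_q-\bar\phi\|^2\le C\tau_m^2$.*

The second estimate concerns the signal. For a probability measure $\mu=(1+s)\nu$ with $s\in L^2(\nu)$, put
$$D_\rho(\mu)=W_2^2(\rho,\mu)-W_2^2(\rho,\nu)-\int\phi_\rho\,d\mu.$$
By (1),
$$D_\rho(\mu)=2\max_p\Big\{-\int u_p\,s\,d\nu-\delta(p)\Big\},\tag{4}$$
and the maximizers are the optimal prices for $\mu$.

**Proposition 9.**

1. *We have $0\le D_\rho(\mu)\le C\|s\|^2$. Every maximizer in (4) satisfies $\|u_p\|_*^2+\delta(p)\le C\|s\|^2$.*
2. *There is a bounded nondecreasing function $\omega$, depending only on $\nu$ and with $\omega(0+)=0$, such that*
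$$|D_\rho(\mu)-W_2^2(\nu,\mu)|\le\omega\big(W_2(\rho,\nu)\big)\,\|s\|^2.$$

The linearization of $W_2$ by a negative Sobolev norm is classical [Peyre, 2018], and it underlies the study of random matching initiated by Caracciolo et al. [2014]. Item 2 says that it survives replacing $\nu$ by a nearby discrete measure, with no relation required between $\|s\|$ and the mesh.

Finally, we need a distributional consequence of Theorem 1, for which we claim no novelty. Fix the pilot $z_1,\dots,z_m$ and a probability measure $\mu$ on $\Omega$. Let $\phi_q^\mu=|y|^2-2\varphi_p$, where $p$ is optimal in (1) for $(\rho_q,\mu)$.

**Lemma 10.** *For almost every $q$, the function $\phi_q^\mu$ is unique up to a constant. If $Y_1,\dots,Y_{m-1}$ are independent with law $\mu$, then $y\mapsto mA(Y_1,\dots,Y_{m-1},y)$ has the law of $\phi_q^\mu$ with $q$ uniform, modulo additive constants.*

Bounding the variance of a transport cost by its potentials through the Efron–Stein inequality goes back to del Barrio and Loubes [2019]. Lemma 10 and Proposition 8 make that bound sharp at the null hypothesis, once the linear part is removed.

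## 5 Conclusions

In the setting studied here, the noise floor does not limit the ranking of inputs whose dependence has a fixed shape. All inputs share the same floor, and the true limit is $\sigma$. This supports the use of a dummy input, provided that its score is subtracted and that it is computed from the same outputs and pilot.

The results have limits. The constants depend on $\nu$, and hence on $d$. The sequence $\omega_m$ comes from a compactness argument and is not explicit. Unbounded outputs, including the Gaussian test cases of BFPS, are not covered. Neither is their original estimator, whose reference sample contains the cell itself.

## A Proofs

*Proof of Theorem 1.* By uniform approximation, assume that the cost vector takes finitely many values $c^l\in\mathbb R^m$, with probabilities $w_l$. Let $\mathcal S$ be the simplex and let $h$ exceed all costs. Define the $m$-dimensional convex bodies
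$$P_c=\{(q,t):q\in\mathcal S,\ \langle c,q\rangle\le t\le h\}.$$
The Minkowski sum $\sum_lw_lP_{c^l}$ is $\{(q,t):q\in\mathcal S,\ K(q,\mu)\le t\le h\}$, whose volume is $|\mathcal S|(h-\mathbb E_qK)$. Expanding in mixed volumes $V$ [Schneider, 2014, Chapter 5] gives
$$\mathbb E_qK=\mathbb E\,\mathsf M(c(Y_1),\dots,c(Y_m)),\qquad \mathsf M(c^1,\dots,c^m)=h-V(P_{c^1},\dots,P_{c^m})/|\mathcal S|.$$
We must show that $\mathsf M$ is the assignment value divided by $m$.

By monotonicity of mixed volumes, $\mathsf M$ is nondecreasing in every entry. Moreover, $m!\,\mathsf M(c^1,\dots,c^m)$ is the coefficient of $w_1\cdots w_m$ in $\mathbb E_qK$, written as a homogeneous polynomial of degree $m$. Hence adding $a_i+a_l'$ to $c_i^l$ adds $(\sum a_i+\sum a_l')/m$ to $\mathsf M$.

By linear programming duality and relabeling, we may thus assume that the matrix is nonnegative with zero diagonal. It then lies between $0$ and $\kappa\mathbf 1\{i\ne l\}$ for some $\kappa$. For the latter matrix,
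$$\mathbb E_qK=\kappa\sum_i\mathbb E_q(q_i-w_i)_+=\frac\kappa m\sum_i\Big(\sum_{l\ne i}w_l\Big)^m,$$
which has no term $w_1\cdots w_m$. Therefore $\mathsf M=0$. ∎

*Proof of Lemma 7.* The function $\varphi_t=\varphi_{(1-t)p^\circ+tp}$ is jointly convex in $(t,y)$. By Prékopa [1973], the map
$$t\mapsto\log\int_Qe^{-(\varphi_t-\ell)/\eta}dy$$
is concave. At $t=0$, we have $\partial_t\varphi_t=u_p-r_p$ almost everywhere.

Let $P$ be the probability measure on $Q$ proportional to $e^{-(\varphi-\ell)/\eta}dy$, and let $\bar u=\int u_p\,dP$. The tangent inequality between $t=0$ and $t=1$ gives
$$\log\int e^{-(u_p-\bar u)/\eta}dP\le\frac1\eta\int r_p\,dP.$$
Use $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$ and $\log(1+x)\ge x/2$ for $0\le x\le1$. We obtain $\operatorname{Var}_P(u_p)\le6\eta\int r_p\,dP$. The density of $P$ lies between $e^{-1}/|Q|$ and $e/|Q|$, and $6e^2<45$.

Finally, $u_p$ and $\varphi-\langle z_1,\cdot\rangle$ are $L$-Lipschitz, which gives the last two assertions. ∎

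*Proof of Proposition 8.* **Item 1.** We first approximate $\varphi$ by few affine pieces, following the idea of Dudley [1974]. Given $0<\eta\le1$, cover $\Omega+\Omega$ by at most $C\eta^{-d/2}$ sets of diameter $\sqrt\eta$. For each set containing a point of the form $y+Ty$ with $y\in\Omega$, choose one such $y=y_\alpha$. Put
$$\ell_\alpha(y)=\varphi(y_\alpha)+\langle Ty_\alpha,y-y_\alpha\rangle\le\varphi(y).$$
If $y+Ty$ lies in the same set, then
$$\varphi(y)-\ell_\alpha(y)\le\langle Ty-Ty_\alpha,y-y_\alpha\rangle\le\tfrac14|y+Ty-y_\alpha-Ty_\alpha|^2\le\eta.$$
Discard repeated affine functions. Up to null sets, the regions where each $\ell_\alpha$ is largest partition $\Omega$ into $J\le C\eta^{-d/2}$ convex sets $Q_\alpha$. On $Q_\alpha$ we have $0\le\varphi-\ell_\alpha\le\eta$.

For $a\in\mathbb R^m$, let $g_a=\sum_ia_i\mathbf 1_{C_i}$ and $p=p^\circ-ta$. As $t\to0$, the ratio $u_p/t$ tends boundedly to $g_a$ almost everywhere, and $\delta(p)/t^2\to a^THa/2$. Apply Lemma 7 on each $Q_\alpha$, sum, and let $t\to0$. Whenever $\int_{Q_\alpha}g_a\,dy=0$ for all $\alpha$, we get
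$$\sum_iq_ia_i^2\le C\eta\,a^THa.$$
This condition defines a subspace of codimension at most $J$. By the min–max principle, $\lambda_j\ge c/\eta$ for $j\ge J$. The same argument with the single set $\Omega$ and $\eta=L^2$ gives $\lambda_1\ge c$. Choosing $\eta$ of order $j^{-2/d}$ proves the claim.

**Item 2.** By Item 1 and the inverse function theorem, $q\mapsto\phi_q\in L^2(\nu)$ is $C^1$ on the open simplex. Denote its derivative by $\dot\phi$.

Let $a^1,\dots,a^{m-1}$ be eigenvectors for $\lambda_1,\dots,\lambda_{m-1}$, orthonormal for the weights $q$, and put $v^j=\operatorname{diag}(q)a^j$. Moving $q$ in the direction $v^j$ moves $p^\circ$ in the direction $-a^j/\lambda_j$. Hence $\|\dot\phi(v^j)\|=2/\lambda_j$. With $e_i$ the coordinate vectors,
$$\sum_iq_i(e_i-q)(e_i-q)^T=\operatorname{diag}(q)-qq^T=\sum_jv^j(v^j)^T,$$
and therefore
$$\sum_iq_i\|\dot\phi(e_i-q)\|^2=4\sum_{j\ge1}\lambda_j^{-2}\le Cm\tau_m^2.$$

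Write $q=w/\sum_iw_i$ with independent standard exponential variables $w_i$. Their law satisfies the Poincaré inequality $\operatorname{Var}g(w)\le\mathbb E\sum_iw_i(\partial_ig)^2$. The sum $\sum_iw_i$ is independent of $q$, and its reciprocal has mean $1/(m-1)$. Applying the inequality to each coordinate of $\phi_q$ in an orthonormal basis gives
$$\mathbb E_q\|\phi_q-\bar\phi\|^2\le\frac1{m-1}\,\mathbb E_q\sum_iq_i\|\dot\phi(e_i-q)\|^2\le C\tau_m^2.\qquad∎$$

*Proof of Proposition 9.* **Item 1.** The choice $p=p^\circ$ gives zero in (4). A maximizer therefore satisfies
$$\delta(p)\le\|u_p\|_*\|s\|\le C\delta(p)^{1/2}\|s\|$$
by Lemma 7. All the claims follow.

**Item 2.** Let $\rho_k\to\nu$, with associated $\varphi_k$, $T_k$ and $p_k^\circ$. The functions $\varphi_k$ are equi-Lipschitz, and $T_k\to\mathrm{id}$ in $L^2(\nu)$. After adding constants, $\varphi_k\to|y|^2/2$ uniformly on $\Omega$. Consequently,
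$$\sup_\mu|D_{\rho_k}(\mu)-W_2^2(\nu,\mu)|\to0.\tag{5}$$
With Item 1, this gives $W_2^2(\nu,\mu)\le C\|s\|^2$, so the ratio to be estimated is bounded.

By (5), a sequence contradicting Item 2 must have $\theta_k=\|s_k\|\to0$. Passing to a subsequence, $s_k/\theta_k$ converges weakly in $L^2(\nu)$ to some $\zeta$. Write $\mu^k=(1+s_k)\nu$. We will prove that
$$\frac{D_{\rho_k}(\mu^k)}{\theta_k^2}\to I(\zeta):=\sup_{w\in C_c^\infty(\mathbb R^d)}\Big\{-2\int w\zeta\,d\nu-\int|\nabla w|^2d\nu\Big\}.\tag{6}$$
This suffices. Indeed, by (5) we can choose $\rho_k'\to\nu$ with $D_{\rho_k'}(\mu^k)=W_2^2(\nu,\mu^k)+o(\theta_k^2)$, and (6) applies to both sequences.

*A preliminary limit.* Every Laguerre cell is nonempty, so
$$p_k^\circ(z)=\max_{y\in\Omega}\{\langle z,y\rangle-\varphi_k(y)\}=|z|^2/2+o(1)$$
uniformly over the atoms. The atoms become dense in $\Omega$. Hence, locally uniformly on $\mathbb R^d$,
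$$\varphi_k\to\varphi_\infty=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,\Omega)^2.$$
Define $\beta_k(y',y)=\varphi_k(y')-\varphi_k(y)-\langle T_ky,y'-y\rangle\ge0$, and define $\beta_\infty$ likewise using $\nabla\varphi_\infty$. Convexity of the squared distance gives $\beta_\infty(y',y)\le|y'-y|^2/2$.

Let $v$ be a smooth vector field with bounded derivatives and let $0\le g\in C_c^\infty(\mathbb R^d)$. Let $g_k$ be the density of the image of $g\,dy$ under $y\mapsto y+\theta_kv(y)$. Integration by parts gives
$$\int(\beta_k-\beta_\infty)(y+\theta_kv,y)\,g\,dy=\int(\varphi_k-\varphi_\infty)\big[g_k-g+\theta_k\operatorname{div}(gv)\big]dy.$$
The bracket is uniformly $O(\theta_k^2)$ and is supported in a fixed compact set. Thus
$$\limsup_k\theta_k^{-2}\int\beta_k(y+\theta_kv,y)\,g\,dy\le\frac12\int|v|^2g\,dy.\tag{7}$$

*Upper bound in (6).* Take maximizers $p_k$ in (4), with corresponding $u_k$, $r_k$ and $\delta_k$, and normalize $u_k$ to have mean zero. By Item 1, $w_k=u_k/\theta_k$ is bounded in $L^2$ and $\delta_k\le C\theta_k^2$.

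Apply Lemma 7 on the intersections of $\Omega$ with a cubic grid of mesh $\varepsilon$. It shows that every $w_k$ is within $C\sqrt\varepsilon$ of a finite-dimensional space independent of $k$. Hence $(w_k)$ is precompact. Along a subsequence realizing the upper limit in (6), we may assume that $w_k\to w$ in $L^2$ and $\delta_k/\theta_k^2\to\delta_\infty$.

The inequality $\varphi_{p_k}(y')\ge\langle T_ky,y'\rangle-p_k(T_ky)$ gives
$$r_k(y)\ge u_k(y)-u_k(y')-\beta_k(y',y).$$
Take $y'=y+\theta_kv(y)$ and integrate against $g$, where $v$ and $g$ are smooth and compactly supported in the interior of $\Omega$, and $0\le g\le f$. By (7),
$$\delta_\infty\ge\int w\operatorname{div}(gv)\,dy-\frac12\int|v|^2g\,dy.$$
Taking the supremum over $g$ and $v$ shows that $w\in H^1$ and $2\delta_\infty\ge\int|\nabla w|^2d\nu$. Smooth functions are dense in $H^1$ on a convex domain. The upper limit in (6) is therefore at most
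$$-2\int w\zeta\,d\nu-\int|\nabla w|^2d\nu\le I(\zeta).$$

*Lower bound in (6).* Fix $w\in C_c^\infty(\mathbb R^d)$ and now take $p_k=p_k^\circ-\theta_kw$. Let $z'=z'(y)$ attain the maximum in $\varphi_{p_k}(y)$.

Both price vectors equal $|z|^2/2+o(1)$, so $z'$ and $T_ky$ tend to $y$ uniformly on $\Omega$. Since $\theta_kw(T_ky)\le u_k(y)\le\theta_kw(z')$, we have $u_k/\theta_k\to w$ uniformly on $\Omega$. By the mean value theorem,
$$w(z')-w(T_ky)=\langle\nabla w(y)+\epsilon_k(y),z'-T_ky\rangle,$$
with $\epsilon_k\to0$ uniformly. It follows that
$$\begin{aligned}r_k(y)&=\theta_k\langle\nabla w+\epsilon_k,z'-T_ky\rangle-\big[\varphi_k(y)+p_k^\circ(z')-\langle z',y\rangle\big]\\&\le\beta_k\big(y+\theta_k(\nabla w+\epsilon_k),y\big),\end{aligned}$$
where we used $\varphi_k\ge\langle z',\cdot\rangle-p_k^\circ(z')$.

Fix $0<\lambda<1$. For large $k$, the vector $\epsilon_k/\lambda$ lies in the convex hull of $\pm e_1,\dots,\pm e_d$. Convexity and nonnegativity of $\beta_k(\cdot,y)$ then give
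$$r_k(y)\le(1-\lambda)\,\beta_k\Big(y+\frac{\theta_k\nabla w}{1-\lambda},y\Big)+\lambda\sum_{i,\pm}\beta_k(y\pm\theta_ke_i,y).$$
Apply (7) with smooth $g\ge f\mathbf 1_\Omega$. Let $g\to f\mathbf 1_\Omega$ in $L^1$ and then $\lambda\to0$. We obtain
$$\limsup_k2\delta_k/\theta_k^2\le\int|\nabla w|^2d\nu.$$
Inserting $p_k$ in (4) and taking the supremum over $w$ completes the proof of (6). ∎

*Proof of Lemma 10.* Let $c_i(y)=|y-z_i|^2$ and $\psi^c=\min_i(c_i-\psi_i)$. Then
$$K(q,\mu)=\max_\psi\Big\{\langle\psi,q\rangle+\int\psi^cd\mu\Big\}.$$
The maximizers are subgradients of the convex function $K(\cdot,\mu)$. They are therefore unique up to constants for almost every $q$, and $\phi_q^\mu=\psi^c$.

Let $U_i$ be the least total cost of matching $Y_1,\dots,Y_{m-1}$ to the targets other than $z_i$. Then
$$mA(Y_1,\dots,Y_{m-1},y)=\min_i\{c_i(y)+U_i\}.$$

Adjoin a point $*$ with an arbitrary cost vector $a\in\mathbb R^m$. Apply Theorem 1 to $(1-t)\mu+t\delta_*$ and differentiate at $t=0+$. On the right-hand side, the maximizers are uniformly bounded modulo constants, because every target receives mass. The envelope theorem and dominated convergence thus apply. We find that
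$$\mathbb E\min_i(a_i+U_i)-\mathbb E_q\min_i(a_i-\psi_i)$$
does not depend on $a$.

Taking the right derivative in $a_1$ shows that $(U_i-U_1)_{i\ge2}$ and $(\psi_1-\psi_i)_{i\ge2}$ have the same joint survival function. ∎

*Proof of Theorem 3.* Condition on the pilot, whose points are almost surely distinct, and take $z_i=Z_i$. Set
$$\gamma=\mathbb E_qW_2^2(\rho_q,\nu),\qquad F=\gamma+\frac1N\sum_{k=1}^N\bar\phi(Y_k),$$
$$\tilde A(y_1,\dots,y_m)=A(y_1,\dots,y_m)-\gamma-\frac1m\sum_k\bar\phi(y_k).$$
Theorem 1 gives $\mathbb E[F]=b_m$. For any input, $\hat\xi-F$ is the average of $\tilde A$ over the cells.

*One cell.* Let $Y_1,\dots,Y_m$ be independent with law $\mu=(1+s)\nu\le\Lambda\nu$. By Theorem 1,
$$\mathbb E\tilde A=\mathbb E_qD_{\rho_q}(\mu).\tag{8}$$
Put $V(y)=m\tilde A(Y_1,\dots,Y_{m-1},y)$. By Lemma 10, modulo constants, $V$ has the law of
$$(\phi_q^\mu-\phi_q)+(\phi_q-\bar\phi).$$
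Proposition 9 bounds the first term. The second has mean zero and is bounded by Proposition 8. Hence
$$\mathbb E\|V\|_*^2\le C(\|s\|^2+\tau_m^2),\qquad\|\mathbb EV\|_*\le C\|s\|.\tag{9}$$
The Efron–Stein inequality now gives
$$\operatorname{Var}\tilde A\le\frac1m\mathbb E\operatorname{Var}_\mu(V)\le\frac Cm(\|s\|^2+\tau_m^2).\tag{10}$$

Suppose that $Y_m$ is replaced by an independent $Y_m'$ with law $(1+s')\nu\le\Lambda\nu$. Then $\tilde A$ changes by $(V(Y_m')-V(Y_m))/m$. By (9), the bound (10) remains valid, and the mean changes by at most
$$\frac Cm\|s\|(\|s\|+\|s'\|).\tag{11}$$

*All cells.* Condition also on $t_1,\dots,t_M$. The cells are then independent. Cell $j$ contains $m-1$ independent outputs with law $\mu_j$, and one further independent output with law $\nu_{t_j}$. Conditioning $N^{-1}\sum_k\|s_{X_k}\|^2$ on the endpoints and applying Jensen's inequality gives
$$\mathbb E\,\frac1M\sum_j\big[(m-1)\|\bar s_j\|^2+\|s_{t_j}\|^2\big]\le m\chi^2.\tag{12}$$

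Let $\tilde\xi+B$ be the conditional mean of $\hat\xi-F$, and let $G$ be the remainder. By (10) and (12),
$$\mathbb E[G^2]\le C(\tau_m^2+\chi^2)/N.$$
By (8), (11), (12) and Proposition 9,
$$\mathbb E|B|\le\Big(2\,\mathbb E\,\mathbb E_q\,\omega\big(W_2(\rho_q,\nu)\big)+\frac C{\sqrt m}\Big)\chi^2.$$
The factor in parentheses tends to zero, since $\omega$ is bounded and $\mathbb E\,\mathbb E_qW_2^2(\rho_q,\nu)=b_m\to0$. ∎

*Proof of Theorem 4.* For the dummy, Theorem 3 reads $\hat\xi^0=F+G^0$. Put $\Gamma=G^0-G$, so that
$$\hat\xi^0-\hat\xi=\Gamma-(\tilde\xi+B).$$
Assume $\chi^2\le\sigma$. Since $\sigma\ge1/N$, Theorem 3, Proposition 9 and (12) give
$$\mathbb E\Gamma=0,\qquad\mathbb E\Gamma^2\le C\sigma^2,\qquad\mathbb E|\tilde\xi+B|\le C\chi^2.\tag{13}$$
We prove that $\mathbb E|\Gamma|\ge c\sigma$ by correlating $\Gamma$ with a quadratic statistic.

*Test functions.* After a translation, $\Omega$ contains a cube $[0,l]^d$. For $n\in\{1,2,\dots\}^d$, let
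$$g_n(y)=\prod_i\sin(2\pi n_iy_i/l)$$
on this cube, and $g_n=0$ elsewhere. These functions are orthogonal in $L^2(dy)$, have integral zero, and are $C|n|$-Lipschitz. Put $h_n=g_n/f$.

Let $\mathcal N=\{1,\dots,n_0\}^d$ with $n_0=\lfloor c_0b_m^{-1/2}\rfloor$, where $c_0$ is a small constant fixed below. Let $S=\sum_{n\in\mathcal N}|n|^{-4}$. For large $m$, (3) gives
$$|\mathcal N|\le Cm,\qquad S\ge c\,m\tau_m^2.\tag{14}$$
Indeed, $S\ge d^{-2}$ for $d\le3$, $S\asymp\log m$ for $d=4$, and $S\asymp m^{1-4/d}$ for $d\ge5$.

*Curvature along $g_n$.* Use $p=p^\circ+t\lambda g_n$ in (4), let $t\to0$, and optimize over $\lambda$. This gives
$$\liminf_{t\to0}\frac{D_\rho((1+th_n)\nu)}{t^2}\ge\frac{\big(\int g_n(Ty)\,g_n(y)\,dy\big)^2}{a^THa},\qquad a_i=g_n(z_i).$$
The divergence theorem on the Laguerre cells yields
$$\sum_{i<k}|z_i-z_k|\,\mathcal H^{d-1}(C_i\cap C_k)=\int_{\partial\Omega}\langle T-z_1,\mathbf n\rangle\le L\,\mathcal H^{d-1}(\partial\Omega),$$
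where $\mathbf n$ is the outer normal. By (2), therefore, $a^THa\le C|n|^2$. Also,
$$\int g_n(Ty)\,g_n(y)\,dy\ge(l/2)^d-C|n|\,W_2(\rho,\nu).$$
Over the pilot and $q$, the event $W_2^2(\rho_q,\nu)\le2b_m$ has probability at least $1/2$. If $c_0$ is small, then on this event the lower limit above is at least $c|n|^{-2}$ for all $n\in\mathcal N$.

Let $Y_1,\dots,Y_m$ be independent with law $\nu$. By (8),
$$\mathbb E\Big[\tilde A\prod_k(1+th_n(Y_k))\Big]=\mathbb E\,\mathbb E_qD_{\rho_q}((1+th_n)\nu).$$
The left-hand side is a polynomial in $t$, and it is $O(t^2)$ by Proposition 9. Fatou's lemma bounds its quadratic coefficient from below:
$$\mathbb E\Big[\tilde A\sum_{k<k'}h_n(Y_k)h_n(Y_{k'})\Big]\ge c|n|^{-2}.\tag{15}$$

*The quadratic statistic.* Define
$$\kappa(y,y')=\sum_{n\in\mathcal N}|n|^{-2}h_n(y)h_n(y').$$
This kernel has $\nu$-mean zero in each variable. By orthogonality, the Cauchy–Schwarz inequality and (14),
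$$\sup_y\|\kappa(y,\cdot)\|^2\le CS,\qquad\sup\kappa^2\le CmS.$$
Let $\Theta_j$ be the sum of $\kappa$ over the unordered pairs of outputs in dummy cell $j$, and let $\Theta=\sum_j\Theta_j$. Whatever the input, the dummy cells are independent samples from $\nu$. Hence (15) gives $\mathbb E[G^0\Theta]\ge cS$.

We have $\mathbb E\Theta_j^2\le Cm^2S$. In the expansion of $\mathbb E\Theta_j^4$, a term vanishes unless every index occurs at least twice. The terms with two, three and four distinct indices contribute at most $Cm^2(mS)S$, $Cm^3S^2$ and $Cm^4S^2$, respectively. With $v=m\sqrt{MS}$, it follows that $\mathbb E\Theta^4\le Cv^4$. Moreover, (14) gives $S\ge c\sigma v$.

The variable $G$ depends only on the runs and the pilot. Given these, the conditional mean of $\Theta$ is
$$\frac{m-1}{N-1}\sum_{k<k'\le N}\kappa(Y_k,Y_{k'}),$$
whose second moment is at most $Cv^2/M$. Thus $|\mathbb E[G\Theta]|\le C\sigma v/\sqrt M$. For $M\ge M_0$, Hölder's inequality gives
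$$c\sigma v\le\mathbb E[\Gamma\Theta]\le(\mathbb E|\Gamma|)^{1/2}(\mathbb E\Gamma^2)^{1/4}(\mathbb E\Theta^4)^{1/4}.$$
Hence $\mathbb E|\Gamma|\ge c\sigma$.

Since $\Gamma$ is centered, $\mathbb E\Gamma_+=\mathbb E|\Gamma|/2$. The Paley–Zygmund inequality and (13) give $\mathbb P[\Gamma\ge c_1\sigma]\ge c_1$ for some $c_1>0$. If $\chi^2/\sigma$ is small enough, Markov's inequality gives $\mathbb P[|\tilde\xi+B|\ge c_1\sigma/2]\le c_1/2$. This proves the theorem. ∎

*Proof of Corollary 5.* The inputs are admissible with $\Lambda=2$, and $\chi^2\asymp\theta^2$. Proposition 9 gives $\xi\le C\theta^2$. Conversely, $W_2\ge W_1$, and $W_1(\nu,\nu_x)$ is linear in $\theta$ by duality. Hence $\xi\asymp\theta^2$, with constants depending on the shape. Item 2 now follows from Theorem 4.

For Item 1, we compare $\tilde\xi$ with $\xi$. By (4), (5) and Proposition 9,
$$|W_2^2(\nu,(1+s)\nu)-W_2^2(\nu,(1+s')\nu)|\le C(\|s\|+\|s'\|)\,\|s-s'\|.\tag{16}$$
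Let $j(k)$ be the cell containing run $k$. We claim that, as $M\to\infty$,
$$\mathbb E\,\frac1N\sum_k\|s^\circ_{X_k}-\bar s^\circ_{j(k)}\|^2\to0.$$
This is clear if $x\mapsto s_x^\circ\in L^2(\nu)$ is Lipschitz, because the cell lengths sum to at most one. In general, the square root of the left-hand side is a seminorm of $s^\circ$. By (12), it is at most $(1+\sqrt2)(\mathbb E\|s_X^\circ\|^2)^{1/2}$, so the claim follows by density.

By (16), $\tilde\xi$ is thus within $o(\theta^2)$ in $L^1$ of $N^{-1}\sum_kW_2^2(\nu,\nu_{X_k})$. This average has mean $\xi$ and standard deviation at most $C\theta^2/\sqrt N$. Theorem 3 now yields
$$\mathbb E|\hat\xi-F-\xi|\le o(\theta^2)+C\big(\sigma+\theta/\sqrt N\big),\qquad\mathbb E|\hat\xi^0-F|\le C\sigma.$$
If $\xi/\sigma\to\infty$, then $N\theta^2\to\infty$ because $\sigma\ge1/N$. Both errors are then $o(\xi)$. The first estimate, applied to the second input, also gives $\mathbb E|\hat\xi'-F-\xi'|=o(\xi)$. Subtracting eliminates $F$ and proves both assertions. ∎

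## References

J. Ansari and J. Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354, 2026.

A. Auddy, N. Deb, and S. Nandy. Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. *Bernoulli*, 30, 2024.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savarè. Probabilistic sensitivity with optimal transport. Preprint.

S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90, 2014.

L. Chiani, E. Borgonovo, E. Plischke, and M. Tavoni. gsaot: an R package for optimal transport-based sensitivity analysis. arXiv:2507.18588, 2025.

E. del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. *Annals of Probability*, 47, 2019.

A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172, 2023.

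R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.

M. Hallin, G. Mordant, and J. Segers. Multivariate goodness-of-fit tests based on Wasserstein distance. *Electronic Journal of Statistics*, 15, 2021.

K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21, 2019.

C. Letrouit and Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. Preprint, 2024.

Z. Lin and F. Han. On boosting the power of Chatterjee's rank correlation. *Biometrika*, 110, 2023.

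T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024.

T. P. Papp and C. Sherlock. Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627, 2022.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24, 2018.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

J. Wiesel. Measuring association with Wasserstein distances. *Bernoulli*, 28, 2022.

Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.
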